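# Doubly Stochastic Pairwise Interactions among Obstacles: Approximate Universality and Exponentially Slow Agreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that meet in random pairs and resample their states uniformly on the segment between them agree quickly when the opinion space is convex. Dagès and Bruckstein proposed replacing the segment by a shortest path in non-convex spaces, and analysed the circle. We show that, for a suitable choice of the space, this single rule approximates any continuous symmetric resampling rule. Given such a rule on a cube of dimension at least three, and given $\delta>0$, we remove polyhedral obstacles of total volume at most $\delta$. Suppose that a large number $N$ of agents start independently with a density bounded by $1/\delta$. Then, with probability at least $1-e^{-cN}$, at each of the first $e^{cN}$ steps, shortest-path resampling is $\delta$-close to the given rule for all but a fraction $\delta$ of the pairs. Pure compromise in a fully mixed population can therefore create and sustain polarisation, or steer the mean opinion close to a prescribed flow. A version with finitely many opinion types holds on suitable closed hyperbolic surfaces. The exponential delay is of optimal order: on every compact geodesic space, approximate agreement is reached in expected time at most exponential in $N$.

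## 1. Introduction

Consider $N$ agents whose states $x_1,\dots,x_N$ lie in a space $M$. A state may be an opinion on several issues, the heading of an animal, or the position of a robot. The agents are identical and have no memory. From time to time two of them meet, and each moves to a random state between the two current ones.

When $M$ is convex, "between" refers to a segment, and the population quickly agrees. Many state spaces are not convex. Headings lie on a sphere, robots must avoid obstacles, and some combinations of opinions cannot be held together. In these spaces "between" naturally refers to a shortest path.

Every encounter is still a compromise: no agent is stubborn, none is repelled, and none refuses to listen. If everybody can meet everybody, one may expect the geometry to cause only a modest delay before agreement. We show that this expectation fails in a strong sense. From dimension three on, the shape of the opinion space can make compromise imitate any continuous symmetric resampling rule, to any accuracy, for exponentially many encounters.

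## 2. An overview of previous results

Dagès and Bruckstein [9] introduced the doubly stochastic rule. In a fixed box they proved $\varepsilon$-agreement in $O(N\log(N/\varepsilon^2))$ expected interactions. They proposed the geodesic rule for non-convex spaces and took the circle as a first case. There they obtained a bound of order $N^{2N+o(N)}$, while their simulations indicate $N\log N$.

For the related midpoint rule, Bellachehab and Jakubowicz [3] proved convergence at a geometric rate in CAT(0) spaces, and in CAT($\kappa$) spaces from initial states of small diameter. Tron, Afsari and Vidal [18] obtained comparable results for gradient algorithms. Degond, Frouvelle and Raoul [11] proved local stability of consensus for the kinetic midpoint model on manifolds. They identified the lack of a global Lyapunov function as the main difficulty.

Abelson [1] asked what must be assumed for mutual influence to produce a divided community. Common answers change the rule, for instance through bounded confidence [10] or contrarian agents [7]. Geometry is also known to matter. Suitable networks trap agents on the circle [15] and on multiply connected manifolds [13]. Gradient flows can have stable polarised equilibria on suitably shaped hypersurfaces [14], and designed interaction coefficients can produce periodic motion on manifolds [2]. Here the network is complete and the rule is that of [9]. Only the space varies.

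Our theorem is in the spirit of the universality results of Smale for competing species [16] and of Tao for potential wells [17]. Thin connections in dimension three are known to produce very general non-local effects in homogenisation [6]. One difficulty specific to our setting is that shortest paths cannot be prescribed freely [4, 8]. The probabilistic step uses the standard exponential drift method [12].

## 3. Brief overview of results

Let $(M,d)$ be a compact geodesic space, so that any two points are joined by a path whose length is their distance. Shortest paths are parametrised by $[0,1]$ at constant speed. The letters $U,U_1,U_2$ denote independent uniform variables on $[0,1]$. The states $x_i^k$ evolve as follows:

1. at each step a pair $\{i,j\}$ is chosen uniformly, independently of the past;
2. a shortest path $\gamma$ between $x_i^k$ and $x_j^k$ is chosen, with ties broken in any measurable way, possibly depending on the past;
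3. the two agents move to $\gamma(U_1)$ and $\gamma(U_2)$, with fresh $U_1,U_2$.

We write $\mu_k=\frac1N\sum_i\delta_{x_i^k}$ and
$$T_\varepsilon=\min\{k:\max_{i,j}d(x_i^k,x_j^k)\le\varepsilon\}.$$
Rescaling the metric does not change the evolution.

Let $C=[0,1]^D$, and let $W_1$ be the Wasserstein distance for the Euclidean metric on $C$. A *resampling rule* is a family of probability measures $K(x,y)=K(y,x)$ on $C$, continuous in $(x,y)$ for $W_1$. It describes encounters in which both agents draw their new states from $K(x,y)$. It may include noise, repulsion or bias.

The main results are the following.

- **Evolution in a box with obstacles** (Theorem 6.1). For $D\ge3$, every resampling rule is imitated, with error $\delta$ and for $e^{cN}$ steps, in a polyhedron $M\subset C$ of volume at least $1-\delta$. The polyhedron and $c>0$ depend on the rule and on $\delta$, but not on $N$. The initial states are independent with density at most $1/\delta$, and $N$ is large.
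- **Emergent behaviour** (Theorem 6.2, Corollaries 6.3 and 6.4). In this setting the population can be made to track the kinetic equation of any Lipschitz rule, over every time window of a prescribed length. In particular, it can approach any prescribed distribution and stay close to it.
- **Evolution on manifolds** (Theorem 7.1). Rules on finitely many types are imitated on suitable closed hyperbolic surfaces. The same holds inside any closed manifold of dimension at least three, for a suitable metric and initial law.
- **Time to agreement** (Theorem 4.1). On every compact geodesic space, $\mathbb E(T_\varepsilon)\le e^{O(N)}$ for fixed $\varepsilon$. Our examples have $\mathbb E(T_\varepsilon)=e^{\Theta(N)}$, even when $\varepsilon$ is a quarter of the diameter.

The core of the proof is in Section 5. We build a graph in which well-separated locations are joined by private roads. A shortest path to a well-separated point leaves its current road almost at once, and then follows the appropriate private road. We then show that the population stays scattered enough for almost all pairs to be well separated.

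## 4. General geodesic case

We first bound how long disagreement can last.

**Theorem 4.1.** *Let $M$ be a compact geodesic space of diameter $\Delta$, and let $0<\varepsilon\le\Delta$. From every initial configuration,*
$$\mathbb E(T_\varepsilon)\le(10^4\Delta/\varepsilon)^{2N}.$$

*Proof.* Put $n_j=\lceil N/2^j\rceil$. For each $j\ge 0$ with $n_j\ge2$, put $l_j=n_j-n_{j+1}=\lfloor n_j/2\rfloor$. Then
$$l_j\le n_{j+1},\qquad N2^{-j}/3\le l_j\le N2^{-j},\qquad \sum_jl_j=N-1.$$
Declare agent 1 recruited, and run rounds in decreasing order of $j$. Round $j$ has $l_j$ steps. Each step should pair an unrecruited agent with an agent recruited before this round and not yet used in it. Both should land within $\varepsilon l_j/(2N)$ of the latter's state, and both then count as recruited. The round succeeds with conditional probability at least
$$\frac{(l_j!)^2}{N^{2l_j}}\Big(\frac{\varepsilon l_j}{2N\Delta}\Big)^{2l_j}\ge\Big(\frac{\varepsilon}{2e\Delta}\Big)^{2l_j}\Big(\frac{l_j}N\Big)^{4l_j}.$$
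If every round succeeds, all agents end within $\varepsilon/2$ of the starting state of agent 1. Moreover,
$$\sum_jl_j\ln(N/l_j)\le N\sum_{j\ge0}2^{-j}\ln(3\cdot2^j)=N\ln36.$$
Thus each block of $N-1$ steps ends in $\varepsilon$-agreement with conditional probability at least $p=(\varepsilon/(7046\Delta))^{2N}$. Hence $\mathbb E(T_\varepsilon)\le N/p\le2^N/p$, which gives the claim. ∎

## 5. Metric graph case

Let $\mathcal A$ be a set of $m$ *types*. A *finite rule* is a family of probability measures $q(a,a')=q(a',a)$ on $\mathcal A$. Fix such a rule, an error $\delta\in(0,1)$ and a number $\Gamma\ge1$. Set
$$\beta=\min\{\delta,10^{-6}\},\quad r=\lceil\beta^{-2}\rceil,\quad\kappa=5r,\quad J=480\kappa+2m+14,\quad L=\lceil10^3\Gamma J/\beta^2\rceil.$$
Total variation distance is normalised to be at most 1.

### 5.1. Construction

For a vertex $z$ of a graph, $\mathcal N[z]$ consists of $z$ and its neighbours. For a vertex set $Z$, put $\mathcal N[Z]=\bigcup_{z\in Z}\mathcal N[z]$.

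**Proposition 5.1.** *There is a finite graph $H$ such that:*

1. *any two distinct vertices have at least $2L$ common neighbours;*
2. *any three distinct vertices have at most 15 common neighbours;*
3. *for each vertex $z$, at most a fraction $1/L$ of the edges have an endpoint in $\mathcal N[z]$.*

*Proof.* Take a random graph on $n$ vertices with edge probability $n^{-2/5}$. By Chernoff's bound, with probability tending to one, all degrees are $(1+o(1))n^{3/5}$ and all pairs have $(1+o(1))n^{1/5}$ common neighbours. This gives properties 1 and 3 for large $n$. Property 2 fails with probability at most $n^3n^{16}n^{-96/5}=n^{-1/5}$. ∎

For each unordered pair $\{u,v\}$ of distinct vertices, fix distinct common neighbours $w_{uv}(1),\dots,w_{uv}(2L)$. Two vertex sets are *remote* if they are disjoint and no edge joins them.

Let $B$ be the metric graph obtained from $H$ by giving every edge length $2L$. A *site* $(u,\bar u,s)$, where $u\bar u$ is an edge and $s\in\{1,\dots,L\}$, is the point of that edge at distance $s-\frac12$ from $u$. Sites $b=(u,\bar u,s)$ and $b'=(v,\bar v,t)$ are remote if $\{u,\bar u\}$ and $\{v,\bar v\}$ are. A path between remote sites crosses at least two whole edges, so
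$$d_B(b,b')=4L+s+t-1.\tag{5.1}$$
Their *route* is the shortest path
$$b\to u\to w_{uv}(s+t)\to v\to b'.$$
It visits $n=4L+s+t$ sites at unit spacing.

**Definition 5.2.** The metric graph $G$ consists of hubs, roads and links.

- There is one vertex, called a *hub*, for each pair $(b,a)$ of a site and a type.
- For each unordered pair of hubs $(b,a),(b',a')$ with remote sites there is a *road*. It is a path with unit edges and $n$ new vertices, called *stations*, one over each site of the route from $b$ to $b'$. Distinct roads are disjoint.
- The end stations over $b$ and $b'$ have types $a$ and $a'$. The interior stations are divided into at most $m$ consecutive blocks of constant type. By rounding the block sizes, we make the distribution of types on the road lie within $m/L$ of $q(a,a')$ in total variation.
- Each station $\xi$ is joined by a *link* to the hub $h(\xi)$ with the same site and type. The link has length $\ell(\xi)=0.02$ if $\xi$ is interior, and $\ell(\xi)=e(n):=0.01(1+1/n)$ if $\xi$ is an end station.

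Let $S$ be the set of stations. The *cell* of a station consists of its closed link and the points of its road within distance $\frac12$ of it. The cells are closed and cover $G$.

For a road $R$ over the route above, write $w=w_{uv}(s+t)$ and $V(R)=\{\bar u,u,w,v,\bar v\}$. The first two coordinates of the sites divide $R$ into six *legs*,
$$(u,\bar u),\ (u,w),\ (w,u),\ (w,v),\ (v,w),\ (v,\bar v),\tag{5.2}$$
with $s,L,L,L,L,t$ stations respectively. Roads $R,R'$ are remote if $V(R)$ and $V(R')$ are.

By property 3, for any two sites there is a site remote from both. Any two hubs are therefore connected through two roads, each with at most $6L$ stations. Every point is within $0.52$ of a hub. Thus $G$ is connected and $\operatorname{diam}G\le12L$.

### 5.2. Shortest paths

**Proposition 5.3.** *The unique shortest path between two hubs with remote sites is their road, together with its two end links.*

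*Proof.* Collapsing the links gives a map from $G$ to $B$ that preserves length along roads. Hence the length of a path is at least the distance between the sites plus the length it spends on links. The stated path attains this bound and spends $2e(n)<0.03$ on links.

A simple path through a third hub uses at least four links, of total length greater than $0.04$. Any other competitor uses two links of a single road. At least one of them is interior, since the end hubs determine the road. Their total length exceeds $0.03$. ∎

The next proposition explains why $e(n)$ was chosen to be decreasing: it makes the earliest exit the cheapest one.

**Proposition 5.4.** *Let $\xi,\xi'$ be stations on remote roads, and let $p,p'$ be points of their cells. Every shortest path from $p$ to $p'$ contains the whole road between $h(\xi_1)$ and $h(\xi_1')$, where $\xi_1$ is $\xi$ or an adjacent station, and $\xi_1'$ is $\xi'$ or an adjacent station. If this road has $n$ stations, the path has length at most $n+3$.*

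*Proof.* The path meets a hub. Its first hub is $h(\xi_1)$ for a station $\xi_1$ on the road of $\xi$. Its last hub is $h'=h(\xi_1')$ for a station on the road of $\xi'$. These hubs have remote sites, so the path follows their road by Proposition 5.3.

Suppose that $\xi_1$ is neither $\xi$ nor adjacent to it. Then the path reaches $\xi_1$ from an adjacent station $\xi_0$. For $i=0,1$, let $n_i$ be the number of stations on the road between $h(\xi_i)$ and $h'$. We have $|n_0-n_1|\le1$. The part of our path from $\xi_0$ to $h'$ has length
$$\ell(\xi_1)+n_1+2e(n_1).$$
Leaving through $h(\xi_0)$ instead gives length
$$\ell(\xi_0)+n_0-1+2e(n_0).$$

If $n_0\le n_1$, the second length is smaller. This covers the case where $\xi_1$ is an end station. Indeed, if its site has third coordinate $s$, the site of $\xi_0$ has third coordinate $\max\{s-1,1\}$, and (5.1) gives $n_0\le n_1$.

In the remaining case, $n_0=n_1+1$ and $\xi_1$ is interior. Then $\ell(\xi_0)\le\ell(\xi_1)$ and $e(n_0)<e(n_1)$, so the second length is again smaller. Both cases contradict minimality.

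The same argument applies at the other end. The total length is at most $2\cdot1.52+(n-1)+0.03\le n+3$. ∎

We need this description to survive small changes of the space.

**Definition 5.5.** An *$\eta$-model* of $G$ is a compact geodesic space $M$ with Borel maps $\psi:M\to G$, $\sigma:M\to S$ and $\tau:M\to\mathcal A$ such that:

- (M1) $|d(x,y)-d_G(\psi(x),\psi(y))|\le\eta$ for all $x,y$;
- (M2) $\psi(x)$ lies in the cell of $\sigma(x)$;
- (M3) $\tau(x)$ is the type of $\sigma(x)$ whenever $\psi(x)$ lies in an open half of a road edge.

Let $M_*$ be the set where $\tau(x)$ differs from the type of $\sigma(x)$. Points $x,y\in M$ are *remote* if $\sigma(x)$ and $\sigma(y)$ lie on remote roads.

**Proposition 5.6.** *There is $\eta\in(0,\beta^2]$ such that the following holds in every $\eta$-model. Let $\gamma$ be a shortest path between remote points $x,y$. There are stations $\xi_1,\xi_1'$, equal or adjacent to $\sigma(x),\sigma(y)$ respectively, and a coupling of $\gamma(U)$ with a uniform station $\Xi$ of the road between $h(\xi_1)$ and $h(\xi_1')$, such that*
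$$\mathbb P\big(\sigma(\gamma(U))=\Xi,\ \gamma(U)\notin M_*\big)\ge1-2/L.$$
*Moreover, $d(x,y)>\frac14\operatorname{diam}M$.*

*Proof.* Put $\eta'=1/(8L)$. We claim that, for small $\eta$, the map $\psi\circ\gamma$ is uniformly within $\eta'$ of a shortest path $\gamma_0$ of $G$ with endpoints in the cells of $\sigma(x)$ and $\sigma(y)$.

Otherwise, take counterexamples $g_j=\psi_j\circ\gamma_j$ with $\eta_j\to0$. Passing to a subsequence, the two cells are fixed, the lengths $\lambda_j$ of $\gamma_j$ converge, and $g_j$ converges at every rational point. Since
$$\big|d_G(g_j(s),g_j(t))-\lambda_j|s-t|\big|\le\eta_j,$$
the maps converge uniformly to a constant-speed shortest path. Its endpoints lie in the two closed cells, a contradiction.

Apply Proposition 5.4 to $\gamma_0$, and let $\xi$ be an interior station of the resulting road. The path $\gamma_0$ spends length $1-4\eta'$ in the two half-edges at $\xi$, at distance more than $\eta'$ from their ends. At those times $\psi\circ\gamma$ lies in the same open half-edges. By (M2) and (M3),
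$$\mathbb P\big(\sigma(\gamma(U))=\xi,\ \gamma(U)\notin M_*\big)\ge\frac{1-4\eta'}{n+3}.$$
The right side is less than $1/n$. There is therefore a coupling that succeeds with probability at least $(n-2)(1-4\eta')/(n+3)\ge1-2/L$.

Finally, Proposition 5.4 gives $d_G(\psi(x),\psi(y))\ge4L+1$. Hence $d(x,y)\ge4L$, while $\operatorname{diam}M\le12L+1$. ∎

Fix this $\eta$ and an $\eta$-model for the rest of the section.

### 5.3. Scattered populations

We now construct finitely many test functions that detect concentration. Let $Z$ be a set of at most $\kappa$ vertices of $H$. Define $f_Z=40$ on $Z$, $f_Z=1$ on $\mathcal N[Z]\setminus Z$, and $f_Z=0$ elsewhere. For a station $\xi$ on the road $R$ over the site $(u,\bar u,s)$, put
$$\Phi_Z(\xi)=60f_Z(u)+4f_Z(\bar u)+\sum_{z\in V(R)}f_Z(z).$$
Then $0\le\Phi_Z\le2760$, and $\Phi_Z(\xi)\ge1$ unless $V(R)$ is remote from $Z$.

An index $i$ is *$Z$-bad for $\{u,v\}$* if $w_{uv}(i)\in\mathcal N[Z\setminus\{u,v\}]$. By property 2 of $H$, there are at most $16\kappa$ such indices.

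**Proposition 5.7.** *Let $R$ be a road from $(u,\bar u,s)$ to $(v,\bar v,t)$, and suppose that $s+t$ is not $Z$-bad for $\{u,v\}$. The average of $\Phi_Z$ over the stations of $R$ is at most*
$$0.45\,\big(60f_Z(u)+4f_Z(\bar u)+60f_Z(v)+4f_Z(\bar v)\big).$$

*Proof.* By (5.2), the coefficients of $f_Z(u)$, $f_Z(\bar u)$ and $f_Z(w)$ in the average are
$$\frac{60(s+L)+4L}{n}+1\le26,\qquad\frac{4s}n+1\le1.8,\qquad\frac{128L}n+1\le33.$$
The first two bounds also hold for $v$ and $\bar v$. By assumption, $w\notin Z$, and $w$ has a neighbour in $Z$ only if $u\in Z$ or $v\in Z$. Thus $f_Z(w)\le(f_Z(u)+f_Z(v))/40$. The claim follows from $26+33/40\le0.45\cdot60$ and $1.8=0.45\cdot4$. ∎

A set of stations is *thin* if it contains at most $J$ stations of each road. A station is *plain* if it is interior and both adjacent stations share its leg and its type. A road has two ends, five changes of leg and at most $m+1$ changes of type. It therefore has at most $2m+14$ stations that are not plain, and these stations form a thin set.

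**Definition 5.8.** The *test functions* $\phi$ on $M$, and their *ceilings* $\theta_\phi$, are:

- $\phi=\Phi_Z\circ\sigma$ for $|Z|\le\kappa$, with $\theta_\phi=\beta$;
- $\phi=\mathbf 1_{\sigma^{-1}(E)\cup M_*}$ for thin sets $E$, with $\theta_\phi=6\beta^2$.

A finitely supported probability measure $\mu$ is *scattered* if $\int\phi\,d\mu\le\theta_\phi$ for every test function.

The next bound is quadratic in $\beta$. This will allow us to treat encounters between non-remote agents as completely arbitrary.

**Proposition 5.9.** *If $\mu$ is scattered, the non-remote pairs have $\mu\otimes\mu$-measure at most $3\beta^2$.*

*Proof.* Let $g(x)$ be the measure of the set of points not remote from $x$. Taking for $Z$ the five vertices of the road of $\sigma(x)$ gives $g(x)\le\beta$.

Now draw $r$ independent points from $\mu$, and let $Z$ be the union of the vertex sets of their roads. Then $|Z|\le\kappa$. The points that fail to be remote from at least one sampled point thus have measure at most $\beta$. Taking expectations,
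$$\int\big(1-(1-g)^r\big)\,d\mu\le\beta.$$
The integrand is at least $\frac12$ where $g\ge1/r$, so $\mu(g\ge1/r)\le2\beta$. Hence $\int g\,d\mu\le1/r+2\beta^2\le3\beta^2$. ∎

For a test function $\phi$, let $\phi^*(x,y)$ be the supremum of $\mathbb E\phi(\gamma(U))$ over shortest paths $\gamma$ from $x$ to $y$.

**Proposition 5.10.** *If $\mu$ is scattered, every test function satisfies*
$$\iint\phi^*\,d\mu\,d\mu\le\theta_\phi-2\beta^2.$$

*Proof.* For a test function of the second kind, Proposition 5.6 gives $\phi^*\le J/(4L)+2/L\le\beta^2$ on remote pairs. By Proposition 5.9, the integral is at most $4\beta^2$.

Now let $\phi=\Phi_Z\circ\sigma$. Write $(u,\bar u,s)$ and $(v,\bar v,t)$ for the sites of $\sigma(x)$ and $\sigma(y)$. We discard three sets of pairs.

1. The non-remote pairs, of measure at most $3\beta^2$.
2. The pairs in which either station is not plain, of measure at most $12\beta^2$.
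3. The pairs with $u\ne v$ for which $s+t$ is within 2 of an index that is $Z$-bad for $\{u,v\}$.

To bound the third set, fix $y$. On any leg of any road, $u$ is constant and the values of $s$ are distinct. At most $5\cdot16\kappa$ stations of the leg satisfy the condition, hence at most $480\kappa$ stations of the road. The condition thus confines $\sigma(x)$ to a thin set, and the third set has measure at most $6\beta^2$.

For a remaining pair, the road in Proposition 5.6 runs from $(u,\bar u,s_1)$ to $(v,\bar v,t_1)$, with $|s_1-s|\le1$ and $|t_1-t|\le1$. Its index $s_1+t_1$ is not $Z$-bad. Proposition 5.7 gives
$$\phi^*(x,y)\le0.45\,(\phi(x)+\phi(y))+2760\cdot2/L.$$
Since $2/L\le\beta^2$ and $\beta\le10^{-6}$,
$$\iint\phi^*\,d\mu\,d\mu\le0.9\beta+2760\cdot22\beta^2\le\beta-2\beta^2.\qquad∎$$

**Proposition 5.11.** *Let $\mu$ be a probability measure on $M$ with*
$$\mu(\sigma^{-1}(\xi))\le\Gamma/|S|\quad\text{for all }\xi\in S,\qquad\mu(M_*)\le\eta.\tag{5.3}$$
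*Then $\int\phi\,d\mu\le2\beta^2$ for every test function.*

*Proof.* For the second kind, the integral is at most $\Gamma J/(4L)+\eta\le2\beta^2$.

For the first kind, choose two independent uniform hubs, with sites $(u,\bar u,s)$ and $(v,\bar v,t)$. The probability that one of the four vertices lies in $\mathcal N[Z]$ is at most $2\kappa/L$. The probability that $u\ne v$ and $s+t$ is $Z$-bad is at most $16\kappa/L$. If the sites are remote and neither event occurs, $\Phi_Z$ vanishes on their road.

The sites are remote with probability at least $1-2/L\ge\frac12$, and conditionally on this their road is uniform. So $\Phi_Z$ vanishes on all but a fraction $36\kappa/L$ of the roads. Roads have between $4L$ and $6L$ stations, so it vanishes on all but a fraction $54\kappa/L$ of the stations. The integral is at most $2760\cdot54\,\Gamma\kappa/L\le\beta^2$. ∎

### 5.4. Imitation of finite rules

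**Theorem 5.12.** *There are $c>0$ and $N_0$, depending only on $q,\delta,\Gamma$, such that the following holds in every $\eta$-model of $G$. Let $N\ge N_0$, and let the initial states be independent with a common law satisfying (5.3). With probability at least $1-e^{-cN}$, at every step $k\le e^{cN}$, all but $\delta N^2$ of the ordered pairs $(x,y)=(x_i^k,x_j^k)$ satisfy:*

1. *$d(x,y)>\frac14\operatorname{diam}M$;*
2. *for every shortest path $\gamma$ from $x$ to $y$, the law of $\tau(\gamma(U))$ is within $\delta$ of $q(\tau(x),\tau(y))$ in total variation.*

*Proof.* Suppose that $\mu_k$ is scattered. All but a fraction $15\beta^2\le\delta$ of the pairs are then remote, have two plain stations, and have both points outside $M_*$. For such a pair, the road in Proposition 5.6 joins hubs of types $\tau(x)$ and $\tau(y)$. Both conclusions follow, the second with error at most $(m+2)/L\le\delta$.

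It remains to bound the first time $T$ at which $\mu_k$ is not scattered. The number of test functions does not depend on $N$. By Proposition 5.11 and Hoeffding's inequality, with probability $1-e^{-\Omega(N)}$ we have $\int\phi\,d\mu_0\le3\beta^2$ for all of them. Condition on such an initial configuration.

Fix a test function $\phi$ and put $Y_k=\sum_i\phi(x_i^k)$. Its increments are at most $b_0=5520$ in absolute value. Let $(\mathcal F_k)$ be the natural filtration. Excluding the pairs $i=j$ multiplies the bound of Proposition 5.10 by at most $N/(N-1)$. For $N\ge1+1/\beta$ and $k<T$, we therefore have
$$\mathbb E(Y_{k+1}-Y_k\mid\mathcal F_k)\le2\,(\theta_\phi-\beta^2-Y_k/N).$$
This is at most $-\beta^2$ when $Y_k\ge y_*:=N(\theta_\phi-\beta^2/2)$.

Put $\lambda=2\beta^2/b_0^2$ and $W_k=\exp(\lambda(Y_{k\wedge T}-y_*))$. If $k<T$ and $Y_k\ge y_*$, Hoeffding's lemma gives
$$\mathbb E(W_{k+1}\mid\mathcal F_k)\le W_k\exp(-\lambda\beta^2+\lambda^2b_0^2/2)=W_k.$$
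If $k<T$ and $Y_k<y_*$, then $W_{k+1}\le e^{\lambda b_0}\le2$. As $W_0\le1$, we obtain $\mathbb E(W_k)\le2k+1$.

If $\phi$ exceeds its ceiling at time $T\le k$, then $W_k\ge e^{\lambda\beta^2N/2}$. This event has probability at most $(2k+1)e^{-\lambda\beta^2N/2}$. A union bound over the test functions, with $k=\lfloor e^{cN}\rfloor$ and $c$ small, completes the proof. ∎

## 6. Constrained $D$-dimensional case

A *polyhedron* is a connected finite union of compact $D$-dimensional convex polytopes. We give it its intrinsic metric, the Euclidean length of the shortest path inside it. It is then a compact geodesic space.

**Theorem 6.1.** *Let $D\ge3$, let $K$ be a resampling rule on $C=[0,1]^D$, and let $0<\delta\le\frac12$. There are a polyhedron $M\subset C$ of volume at least $1-\delta$ and constants $c>0$, $N_0$ with the following property.*

*Let $N\ge N_0$, and let the initial states be independent with a common density on $M$ bounded by $1/\delta$, for example the uniform density. With probability at least $1-e^{-cN}$, at every step $k\le e^{cN}$, all but $\delta N^2$ of the ordered pairs $(i,j)$ satisfy*
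$$W_1\big(\operatorname{Law}(\gamma(U)),\,K(x_i^k,x_j^k)\big)\le\delta$$
*for every shortest path $\gamma$ in $M$ from $x_i^k$ to $x_j^k$.*

*Moreover, $\mathbb E(T_\varepsilon)=e^{\Theta(N)}$ for each fixed $0<\varepsilon\le\frac14\operatorname{diam}M$, where distances are intrinsic.*

*Proof.* We discretise $K$, draw the resulting graph in $C$, and thicken the drawing.

*Step 1: discretisation.* Put $\delta'=\delta/(10\sqrt D)$. Partition $C$ into $m$ equal cubes $C_a$ with centres $z_a$, and let $\tau(x)$ be the index of the cube containing $x$. Take the cubes so small that their diameter is at most $\delta'$ and
$$W_1\big(K(x,y),K(z_{\tau(x)},z_{\tau(y)})\big)\le\delta'\quad\text{for all }x,y.$$
Define the finite rule
$$q(a,a')(\{a''\})=(1-\delta')K(z_a,z_{a'})(C_{a''})+\delta'/m.$$
Apply Section 5 to $q$, with error $\delta'/(2m)$ and $\Gamma=3/(\delta\delta')$. This gives $G$ and $\eta$. Let $S_a$ be the set of stations of type $a$. Since $m/L\le\delta'/(2m)$, every road has a fraction at least $\delta'/(2m)$ of each type. Hence $|S_a|\ge\delta'|S|/(2m)$.

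*Step 2: rooms and corridors.* Subdivide each road edge at its midpoint. Every edge of the subdivided graph lies in one cell, and we give it the type of that cell's station. Choose the following pairwise disjoint objects in the interior of $C$:

- for each station of type $a$, a closed box in the interior of $C_a$ of volume $(1-\delta)/(m|S_a|)$, called its *room*;
- for each edge $e$ of type $a$, a small closed box $B_e$ in the interior of $C_a$;
- a point for each hub and each midpoint.

For each edge $e$, join two opposite faces of $B_e$ by polygonal arcs to the two objects representing the endpoints of $e$. The interiors of these arcs can be chosen to avoid all the objects and each other. Indeed, the complement of the objects is connected, and polygonal arcs do not disconnect a connected open set when $D\ge3$.

Let $\Lambda$ be large. Inside $B_e$, join the two attachment points by a simple zigzag whose length is $\Lambda$ times the length of $e$. Let $M_0$ be the union of the rooms, arcs and zigzags, with intrinsic metric $d_0$.

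Define $\psi_0:M_0\to G$ by mapping each zigzag onto its edge at constant speed, and collapsing everything else to the corresponding vertex. The fibres over the vertices are connected. The sum $A_0$ of their intrinsic diameters does not depend on $\Lambda$. Projecting and lifting paths gives
$$\Lambda\,d_G(\psi_0(x),\psi_0(y))\le d_0(x,y)\le\Lambda\,d_G(\psi_0(x),\psi_0(y))+A_0.$$
Fix $\Lambda$ with $A_0/\Lambda\le\eta/2$.

*Step 3: thickening.* For small $\rho>0$, the set $M_\rho=M_0+[-\rho,\rho]^D$ is a polyhedron in $C$. Let $d_\rho$ be its intrinsic metric, and let $p:M_\rho\to M_0$ be a Borel nearest-point map for the maximum norm. We claim that
$$\sup_{x,y\in M_\rho}|d_\rho(x,y)-d_0(p(x),p(y))|\longrightarrow0\quad\text{as }\rho\to0.\tag{6.1}$$
The segment from $x$ to $p(x)$ lies in $M_\rho$, so $d_\rho(x,y)\le d_0(p(x),p(y))+2\rho\sqrt D$.

Conversely, suppose that $d_\rho(x_\rho,y_\rho)\le d_0(p(x_\rho),p(y_\rho))-\alpha$ along a sequence $\rho\to0$, for some $\alpha>0$. The corresponding shortest paths have bounded length. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a path in $M_0$, with endpoints $x,y$. Length is lower semicontinuous, and $d_0$ is continuous for the Euclidean topology. The limit path thus has length at most $d_0(x,y)-\alpha$, which is impossible. This proves (6.1).

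Take $M=M_\rho$ with the metric $d_\rho/\Lambda$, and put $\psi=\psi_0\circ p$. Let $\sigma(x)$ be the first station, in a fixed order, whose cell contains $\psi(x)$. Then (M2) holds. For small $\rho$, (M1) follows from (6.1), and (M3) holds because each thickened zigzag stays inside the cube of its type. So $M$ is an $\eta$-model. Its rooms alone have volume $1-\delta$.

*Step 4: conclusion.* Decrease $\rho$ until the part of $M$ outside the rooms has volume at most $\min\{\delta\eta,1/|S|\}$. This part contains $M_*$. Each room has volume at most $2/(\delta'|S|)$, so each set $\sigma^{-1}(\xi)$ has volume at most $3/(\delta'|S|)$. Every density bounded by $1/\delta$ therefore satisfies (5.3).

Apply Theorem 5.12, and consider a pair $(x,y)$ satisfying its conclusions. Round both $\operatorname{Law}(\gamma(U))$ and $K(z_{\tau(x)},z_{\tau(y)})$ to the centres of the cubes. Each rounding costs at most $\delta'$ in $W_1$, and the rounded measures differ by at most $2\delta'$ in total variation. Hence
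$$W_1\big(\operatorname{Law}(\gamma(U)),K(x,y)\big)\le3\delta'+2\sqrt D\,\delta'\le\delta.$$
The first conclusion of Theorem 5.12 gives $T_\varepsilon>e^{cN}$ on the same event. Theorem 4.1 gives the matching upper bound. ∎

We now pass from single encounters to the population. Suppose that $K$ is Lipschitz for $W_1$. Its kinetic equation is
$$\partial_tf=\mathcal V(f):=\iint K(x,y)\,df(x)\,df(y)-f.\tag{6.2}$$
Let $\|\cdot\|$ be the norm on signed measures of mass zero that is dual to the Lipschitz seminorm, so that $\|f-g\|=W_1(f,g)$. The map $\mathcal V$ is Lipschitz for this norm. Picard iteration in Duhamel's formula gives a unique solution $\mathcal S_tf$ from each probability measure $f$.

**Theorem 6.2.** *Let $D\ge3$, let $K$ be a Lipschitz resampling rule, and let $T,\varepsilon>0$. Take $\delta$ small enough in Theorem 6.1, and take initial states as there. There is $c'>0$ such that, for large $N$ and with probability at least $1-e^{-c'N}$,*
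$$W_1\big(\mu_{k+l},\mathcal S_{2l/N}\mu_k\big)\le\varepsilon\qquad\text{for all }k\le e^{c'N},\ l\le TN.$$

*Proof.* The implied constants below depend only on $D,K,T$. Fix a finite $\delta$-net, in the supremum norm, of the 1-Lipschitz functions on $C$ that vanish at the origin. Let $\phi$ belong to the net, and let $N\ge1/\delta$. At any step $j$ where the conclusion of Theorem 6.1 holds,
$$\mathbb E\Big(\int\phi\,d(\mu_{j+1}-\mu_j)\,\Big|\,\mathcal F_j\Big)=\frac2N\Big(\int\phi\,d\mathcal V(\mu_j)+O(\delta)\Big).$$
The centred increments are $O(1/N)$ at every step. By Azuma's inequality, their sum over a given window of at most $TN$ steps exceeds $\delta$ in absolute value with probability $e^{-\Omega(\delta^2N)}$.

Take a union bound over the net and over all windows starting by time $e^{c'N}$, with $c'$ small. Together with Theorem 6.1, this gives, with the required probability,
$$\Big\|\mu_{k+l}-\mu_k-\frac2N\sum_{j=k}^{k+l-1}\mathcal V(\mu_j)\Big\|=O(\delta)$$
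for all these windows. The solution of (6.2), sampled at times $2l/N$, satisfies the same relation with error $O(1/N)$. The discrete Gronwall inequality bounds the difference by $O(\delta)$, which is at most $\varepsilon$ for small $\delta$. ∎

In the next two corollaries, $D\ge3$ and $0<\varepsilon<1$. The initial states are independent and uniform on $M$. The conclusions hold for large $N$, with probability at least $1-e^{-cN}$ for some $c>0$.

**Corollary 6.3.** *For every probability measure $\nu$ on $C$, there are a polyhedron $M\subset C$ of volume at least $1-\varepsilon$ and an integer $T$ such that*
$$W_1(\mu_k,\nu)\le\varepsilon\qquad\text{for all }TN\le k\le e^{cN}.$$

*Proof.* Take $K\equiv\nu$, so that $\mathcal S_tf=\nu+e^{-t}(f-\nu)$. Choose $T$ with $\sqrt D\,e^{-2T}\le\varepsilon/2$, and apply Theorem 6.2 with error $\varepsilon/2$ and $\delta\le\varepsilon$. ∎

For example, let $\nu$ put mass $\frac12$ on each of two opposite corners. An almost uniform population then splits into two extreme camps within $O(N)$ compromises. The split lasts exponentially long, although individual agents keep changing camps.

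**Corollary 6.4.** *Let $F$ be a Lipschitz vector field on $C$ that vanishes near the boundary, with flow $\varphi_t$, and let $T>0$. There are $\lambda>0$ and a polyhedron $M\subset C$ of volume at least $1-\varepsilon$ such that the mean opinion $\bar X_k=\frac1N\sum_ix_i^k$ satisfies*
$$\big|\bar X_{k+l}-\varphi_{2\lambda l/N}(\bar X_k)\big|\le\varepsilon\qquad\text{for all }k\le e^{cN},\ 2\lambda l/N\le T.$$

*Proof.* Let $K(x,y)$ be the point mass at $z+\lambda F(z)$, where $z=(x+y)/2$. For small $\lambda$ this is a Lipschitz resampling rule on $C$. Let $\bar x$ and $v$ be the mean and variance of a solution of (6.2). For independent samples $x,y$ of the solution, $\mathbb E|z-\bar x|^2=v/2$. Therefore
$$\dot{\bar x}=\lambda\,\mathbb EF(z),\qquad\dot v\le\big(\sqrt{v/2}+\lambda\|F\|_\infty\big)^2-v\le-v/4+3\lambda^2\|F\|_\infty^2.$$
It follows that $\sqrt{v(t)}\le\sqrt D\,e^{-t/8}+4\lambda\|F\|_\infty$, and so
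$$\int_0^{T/\lambda}|\dot{\bar x}-\lambda F(\bar x)|\,dt\le\lambda\operatorname{Lip}(F)\big(8\sqrt D+4T\|F\|_\infty\big).$$
By Gronwall's inequality, $|\bar x(t)-\varphi_{\lambda t}(\bar x(0))|\le\varepsilon/2$ on $[0,T/\lambda]$ for small $\lambda$, uniformly in the initial measure. Fix such a $\lambda$. Apply Theorem 6.2 with horizon $T/(2\lambda)$, error $\varepsilon/2$ and $\delta\le\varepsilon$. ∎

The field $F$ may have a limit cycle or a chaotic attractor. The approximation holds over every window of the prescribed length, and does not assert closeness to a single orbit for all $e^{cN}$ steps.

## 7. Riemannian case

The polyhedra above have long corridors, so their intrinsic distance is very different from the Euclidean one. The phenomenon does not depend on an embedding or on a boundary. It also occurs in spaces that look locally the same at every point.

**Theorem 7.1.** *Let $q$ be a finite rule and let $\delta\in(0,1)$. In each of the following cases there is a space $M$, with a Borel type map $\tau$, on which the conclusions of Theorem 5.12 hold for independent initial states distributed by normalised volume.*

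1. *$M$ is a closed orientable hyperbolic surface.*
2. *$M$ is a compact domain in any prescribed closed connected smooth manifold of dimension $D\ge3$, for a suitable Riemannian metric on that manifold. All shortest paths of the manifold between points of $M$ stay in $M$.*

*In both cases $\mathbb E(T_\varepsilon)=e^{\Theta(N)}$ for fixed $0<\varepsilon\le\frac14\operatorname{diam}M$.*

*Proof.* Apply Section 5 with $\Gamma=5$. We use the following standard facts [5, Chapters 3 and 4]. Hyperbolic pairs of pants exist with any prescribed boundary lengths, have area $2\pi$, and can be glued along boundaries of equal length. A glued boundary of length $l$ has an embedded collar of half-width $\operatorname{arcsinh}(1/\sinh(l/2))$, with metric $dt^2+l^2\cosh^2t\,d\vartheta^2$ for $\vartheta\in\mathbb R/\mathbb Z$. These collars are disjoint. If all boundary lengths are at most 1, the part of each pair of pants outside its collars has uniformly bounded diameter.

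Suppress the vertices of $G$ of degree two, and replace each hub of degree $j$ by a tree with $j-2$ cubic vertices. Glue pairs of pants orientably according to this cubic graph. Use boundary length $e^{-\Lambda\ell/2}$ for an old edge of length $\ell$, and boundary length 1 for a new tree edge. Call the surface $\Sigma$.

The collar of an old edge has width $\Lambda\ell+O(1)$ and cross-sections of bounded length. Shorten it by $\sqrt\Lambda$ at both ends, so that its area tends to zero as $\Lambda\to\infty$. Let $\psi$ map each shortened collar onto its edge, affinely in $t$, and map each remaining component to its vertex. These components have diameter $O(\sqrt\Lambda)$. After distances are divided by $\Lambda$, (M1) holds with error $O(\Lambda^{-1/2})$. Take $\Lambda$ so large that this error is at most $\eta/2$.

Before rescaling, the component of an interior station has area $2\pi+o(1)$. The component of a hub of degree $j$ has area $2\pi(j-2)+o(1)$. Choose $\sigma$ satisfying (M2) so that the latter area is shared equally among the $j$ stations linked to the hub, and let $\tau(x)$ be the type of $\sigma(x)$. Each station receives area at most $4\pi+o(1)$, while the total area is at least $\pi|S|$. Thus (5.3) holds for large $\Lambda$, with $M_*$ empty. This proves case 1.

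For case 2, let $g$ be the rescaled metric of $\Sigma$ and $\Delta$ its diameter. Embed $\Sigma$ in $\mathbb R^3\subset\mathbb R^D$, inside a chart of the manifold. Identify a closed tubular neighbourhood with $\Sigma\times\{y\in\mathbb R^{D-2}:|y|\le\Delta\}$. Give it the metric $(1+|y|^2)g+|dy|^2$, and extend this metric smoothly to the whole manifold. Put $M=\{|y|\le\rho\}$, with $\rho<\min\{\Delta,\eta\}/4$.

Two points of $M$ are at distance at most $\Delta+2\rho$. A path between them that leaves the tube has length at least $2(\Delta-\rho)$, which is larger. Inside the tube, radial retraction strictly shortens any path that leaves $M$. Hence shortest paths stay in $M$. The projection $M\to\Sigma$ changes distances by at most $2\rho$, and sends normalised volume to normalised area. Composing it with $\psi,\sigma,\tau$ gives an $\eta$-model satisfying (5.3).

The last assertion follows from Theorems 5.12 and 4.1. ∎

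## 8. Open problems on the constrained case

The first question concerns the plane. Our corridors must pass one another without meeting, which requires $D\ge3$. We do not know whether a planar polygon with holes can have exponential agreement time, or whether Theorem 6.1 holds for $D=2$.

The second question concerns natural spaces. Our examples are designed for a given rule, and the constant $c$ is very small. They say nothing about the agreement time on a particular classical space, such as a round sphere or a rotation group. It would be useful to find geometric conditions, weaker than non-positive curvature in the CAT(0) sense, that guarantee $O(N\log N)$ agreement. By Theorem 7.1, neither constant negative curvature nor simple connectivity is sufficient on its own.

## 9. Conclusion

In a convex opinion space, doubly stochastic interactions have one outcome, which is fast agreement. In a cube of dimension at least three, removing an arbitrarily small volume can make the same interactions approximate any continuous symmetric resampling rule. For large populations started with bounded density, the approximation lasts for exponentially many encounters, and no fixed compact geodesic space delays approximate agreement by more than an exponential. Long-lived polarisation or cycles are therefore compatible with a population in which everybody meets everybody and every meeting is a compromise.

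## References

[1] R. P. Abelson, *Mathematical models of the distribution of attitudes under controversy*, in Contributions to Mathematical Psychology, Holt, Rinehart and Winston, 1964.

[2] A. Aydoğdu, S. T. McQuade and N. Pouradier Duteil, *Opinion dynamics on a general compact Riemannian manifold*, Netw. Heterog. Media, 12 (2017).

[3] A. Bellachehab and J. Jakubowicz, *Random pairwise gossip on CAT(κ) metric spaces*, arXiv:1405.4190.

[4] G. Bodwin, *On the structure of unique shortest paths in graphs*, Proc. SODA, 2019.

[5] P. Buser, *Geometry and Spectra of Compact Riemann Surfaces*, Birkhäuser, 1992.

[6] M. Camar-Eddine and P. Seppecher, *Closure of the set of diffusion functionals with respect to the Mosco-convergence*, Math. Models Methods Appl. Sci., 12 (2002).

[7] B. Chazelle, K. Karntikoon and J. Nogler, *The geometry of cyclical social trends*, Proc. IEEE CDC, 2024.

[8] D. Cizma and N. Linial, *Geodesic geometry on graphs*, arXiv:2007.13782.

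[9] T. Dagès and A. M. Bruckstein, *Doubly stochastic pairwise interactions for agreement and alignment*, SIAM J. Appl. Math., 82 (2022); arXiv:2012.13727.

[10] G. Deffuant, D. Neau, F. Amblard and G. Weisbuch, *Mixing beliefs among interacting agents*, Adv. Complex Syst., 3 (2000).

[11] P. Degond, A. Frouvelle and G. Raoul, *Local stability of perfect alignment for a spatially homogeneous kinetic model*, J. Stat. Phys., 157 (2014); arXiv:1403.5233.

[12] B. Hajek, *Hitting-time and occupation-time bounds implied by drift analysis with applications*, Adv. Appl. Probab., 14 (1982).

[13] J. Markdahl, *Synchronization on Riemannian manifolds: multiply connected implies multistable*, IEEE Trans. Automat. Control, 66 (2021).

[14] L. Mi, J. Gonçalves and J. Markdahl, *Polarization of multi-agent gradient flows over manifolds with application to opinion dynamics*, IEEE Trans. Automat. Control, 69 (2024).

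[15] A. Sarlette and R. Sepulchre, *Synchronization on the circle*, arXiv:0901.2408.

[16] S. Smale, *On the differential equations of species in competition*, J. Math. Biol., 3 (1976).

[17] T. Tao, *On the universality of potential well dynamics*, Dyn. Partial Differ. Equ., 14 (2017).

[18] R. Tron, B. Afsari and R. Vidal, *Riemannian consensus for manifolds with bounded curvature*, arXiv:1202.0030.
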